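\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{\Large A Short Proof of Primal-Dual Convergence of\\
Entropic Fictitious Play for Finite-sum Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic fictitious play (EFP) optimizes an entropy-regularized functional by repeatedly mixing the current distribution with its proximal Gibbs distribution. For finite-sum problems, \citet{nitanda2023} showed that the duality gap decays exponentially in continuous time, and does so up to a bias in discrete time. We give short, self-contained proofs of both results that never differentiate the entropy of the iterates. In discrete time, convexity of the KL divergence and a variance bound replace the four lemmas of the original argument. The same computation removes the burn-in period, reduces the bias from exponential to quadratic in the inverse regularization strength, and shows that there is no bias below an explicit step-size threshold. An example shows that this threshold is nearly optimal, and that the original bias term needs a factor of the learning rate in order to hold for all learning rates.
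\end{abstract}

\section{Introduction}

The subject of this paper is the minimization, over probability distributions $\mu$ on $\bR^d$, of
\begin{equation}\label{eq:primal}
 \cL(\mu)=\frac1n\sum_{i=1}^n\ell_i(\bE_\mu[h_i])+\lambda'\bE_\mu[\|\theta\|_2^2]+\lambda\Ent(\mu),
\end{equation}
where the losses $\ell_i$ are convex. The standard instance is a mean-field two-layer network, with $h_i(\theta)$ the response of neuron $\theta$ to the $i$-th input. Each $\mu$ has a \emph{proximal Gibbs distribution} $\hat\mu$, and $\lambda\KL(\mu\|\hat\mu)$ is a duality gap for \eqref{eq:primal} \citep{nitanda2022}. The \emph{entropic fictitious play} (EFP) of \citet{chen2023} moves $\mu$ along the segment toward $\hat\mu$. The main convergence results of \citet[Sections 4.2 and 5.1]{nitanda2023} bound this gap along EFP, in continuous and in discrete time.

In continuous time, the gap is a classical Lyapunov function for perturbed best response dynamics in finite games \citep{hofbauer2007}. In the space of measures, the proofs of \citet{chen2023}, \citet{nitanda2023} and \citet{lascu2023} rest on the time derivative of the entropy of $\mu_t$, whose justification requires integrable bounds involving $\log\mu_t$. In discrete time, \citet{nitanda2023} repeat this differentiation along an interpolation of each step. They use four lemmas: a bound on ratios of Gibbs densities, a lower bound on the density of the iterate after a burn-in period, a primal estimate and a dual estimate. The density ratios cost a factor $e^{4/\lambda}$.

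Two other lines of work are close to our argument. First, EFP is a generalized Frank--Wolfe method. With a strongly convex regularizer in finite dimension, such methods are known to converge linearly: \citet{ghadimi2019} bounds the smallest gap seen so far, \citet{pena2023} bounds the gap at the best past dual iterate under line search, and \citet{zhao2022} contract the gap of a modified method with dual averaging. Our first inequality, in which $\hat\mu$ is held fixed, corresponds to the gap reduction identity of \citet[Proposition 1]{pena2023}. The theorem at hand also requires the cost of updating $\hat\mu$. Second, analyses of fictitious play in mean-field games use monotonicity to give a sign to the leading part of such a cost \citep{hadikhanloo2019,perrin2020,dianetti2026}. We borrow this observation, and we keep the negative term, since it absorbs the remainder.

\subsection{Our Contributions}
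Every EFP iterate is a mixture, so convexity bounds its entropy. What is left involves only log-ratios of Gibbs densities, which are explicit bounded functions. This leads to the following results.
\begin{itemize}
\item The continuous-time theorem follows from Jensen's inequality and the product rule (Theorem~\ref{thm:continuous}). No entropy dissipation formula or dual derivative is needed.
\item The discrete-time theorem follows from one three-line inequality (Theorem~\ref{thm:discrete}). The proof has no interpolation of the iterates, burn-in, density lower bound or Fenchel conjugate. Its hypotheses are weaker than the original ones, and for small steps it gives exact geometric decay.
\item A periodic orbit shows that our step-size threshold is nearly optimal (Proposition~\ref{prop:cycle}). It also shows that the constant printed by \citet{nitanda2023} cannot hold for arbitrarily large learning rates. Section~\ref{sec:comparison} gives the exact comparison.
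\end{itemize}

\subsection{Notations}
We identify distributions with their Lebesgue densities, and write $\bE_\mu[f]=\int f\rd\mu$, $\Ent(\mu)=\bE_\mu[\log\mu]$ and $\KL(\mu\|\xi)=\bE_\mu[\log(\mu/\xi)]$. The set $\cP_2$ consists of the densities on $\bR^d$ with finite entropy and finite second moment. The supremum norm is $\|\cdot\|_\infty$, and $x_+=\max\{x,0\}$.

\section{Preliminaries}
\subsection{Problem Setup}
Fix $\lambda,\lambda'>0$. As in the two theorems being reproved, each $\ell_i:\bR\to\bR$ is convex and twice differentiable. Each $h_i$ is integrable under every $\mu\in\cP_2$, so that \eqref{eq:primal} is defined. Let $\nu\propto\exp(-\lambda'\|\theta\|_2^2/\lambda)$ be the Gaussian reference distribution.

\begin{definition}[Proximal Gibbs distribution]
For $\mu\in\cP_2$, set
\[
 V_\mu=\frac1{\lambda n}\sum_{i=1}^n\ell_i'(\bE_\mu[h_i])\,h_i,\qquad
 \hat\mu=\frac{e^{-V_\mu}\,\nu}{\bE_\nu[e^{-V_\mu}]},\qquad
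 K(\mu)=\KL(\mu\|\hat\mu).
\]
\end{definition}
The function $\lambda V_\mu$ is the first variation of the loss term in \eqref{eq:primal}. It is bounded under either of the assumptions below, and hence $\hat\mu\in\cP_2$.

\subsection{The Duality Gap}
We recall from \citet{nitanda2022} why $K$ is the quantity of interest; our proofs do not use this. With $\ell_i^*$ the Fenchel conjugate of $\ell_i$, the dual objective at $g\in\bR^n$ is
\[
 \cD(g)=-\frac1n\sum_{i=1}^n\ell_i^*(g_i)-\lambda\log\int\exp\Big(-\frac1{\lambda n}\sum_{i=1}^ng_ih_i(\theta)-\frac{\lambda'}{\lambda}\|\theta\|_2^2\Big)\rd\theta .
\]
Let $g_\mu=(\ell_i'(\bE_\mu[h_i]))_{i=1}^n$. The Fenchel--Young inequality gives $\cL(\xi)-\cD(g_\mu)\ge\lambda\KL(\xi\|\hat\mu)\ge0$ for all $\xi\in\cP_2$, and the first inequality is an equality at $\xi=\mu$. Thus
\[
 \cL(\mu)-\inf\cL\le\cL(\mu)-\cD(g_\mu)=\lambda K(\mu).
\]

\section{Entropic Fictitious Play}
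Continuous-time EFP with learning rate $\gamma>0$ is the equation $\partial_t\mu_t=\gamma(\hat\mu_t-\mu_t)$. We use it in its integrated form
\begin{equation}\label{eq:flow}
 e^{\gamma t}\mu_t=\mu_0+\int_0^t\gamma e^{\gamma s}\hat\mu_s\,\rd s ;
\end{equation}
see \citet{chen2023} for the existence of solutions. Discrete-time EFP with step size $\eta$ starts from $\mu^{(0)}\in\cP_2$ and iterates
\begin{equation}\label{eq:iteration}
 \mu^{(t+1)}=(1-a)\mu^{(t)}+a\hat\mu^{(t)},\qquad a=\gamma\eta\in(0,1].
\end{equation}
In both cases $\gamma$ only fixes the unit of time.

\section{Convergence in Continuous Time}
We need only the boundedness half of Assumption~1 of \citet{nitanda2023}. In particular, neither $h_i$ nor $\ell_i''$ has to be bounded.

\begin{assumption}\label{ass:continuous}
There is $M<\infty$ with $\|\lambda V_\mu\|_\infty\le M$ for all $\mu\in\cP_2$.
\end{assumption}

The proof replaces the entropy of an average by the average of the entropies. This device is familiar from Frank--Wolfe analysis; see, e.g., \citet{diakonikolas2019}.

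\begin{theorem}\label{thm:continuous}
Under Assumption~\ref{ass:continuous}, every solution $\{\mu_t\}_{t\ge0}\subset\cP_2$ of \eqref{eq:flow} satisfies
\[
 \KL(\mu_t\|\hat\mu_t)\le e^{-\gamma t}\,\KL(\mu_0\|\hat\mu_0)\qquad(t\ge0).
\]
\end{theorem}

\begin{proof}
Rescale time so that $\gamma=1$. Write $z_i(t)=\bE_{\mu_t}[h_i]$, $V_t=V_{\mu_t}$ and $w_t=\log(\hat\mu_t/\nu)$. We have $K(\mu_t)=\KL(\mu_t\|\nu)-\bE_{\mu_t}[w_t]$, so Jensen's inequality for the mixture \eqref{eq:flow} gives
\[
 e^tK(\mu_t)\le U(t):=\KL(\mu_0\|\nu)+\int_0^te^s\,\bE_{\hat\mu_s}[w_s]\,\rd s-e^t\,\bE_{\mu_t}[w_t].
\]
Since $\partial_t(e^t\mu_t)=e^t\hat\mu_t$ and $\dot w_t=\bE_{\hat\mu_t}[\dot V_t]-\dot V_t$, the product rule yields
\[
 \dot U(t)=-e^t\,\bE_{\mu_t}[\dot w_t]=-e^t\int\dot V_t\,\rd(\hat\mu_t-\mu_t)
 =-\frac{e^t}{\lambda n}\sum_{i=1}^n\ell_i''(z_i)\,\dot z_i^2\le0 .
\]
Hence $e^tK(\mu_t)\le U(0)=K(\mu_0)$.

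It remains to justify the derivatives. As $\hat\mu_t\le e^{2M/\lambda}\nu$, equation \eqref{eq:flow} shows that $z_i$ is continuous. By dominated convergence, so are $\bE_{\hat\mu_t}[h_i]$ and $t\mapsto\hat\mu_t\in L^1$. By \eqref{eq:flow} again, $\mu_t$ is differentiable in $L^1$ and $\dot z_i=\int h_i\rd(\hat\mu_t-\mu_t)$. Thus $V_t$ is a differentiable curve in the finite-dimensional space $\mathrm{span}\{h_i\}$, and it stays in the subspace of bounded functions. So $V_t$, and with it $w_t=-V_t-\log\bE_\nu[e^{-V_t}]$, is differentiable in $\|\cdot\|_\infty$, as the product rule requires.
\end{proof}

\section{Convergence in Discrete Time}
\subsection{Analysis via a One-step Inequality}
The following condition is implied, with $B=L=1$, by Assumption~2 of \citet{nitanda2023}. We need neither their bound on $\ell_i'$ nor their Assumption~1.

\begin{assumption}\label{ass:discrete}
For all $i$, $\|h_i\|_\infty\le B$, and $0\le\ell_i''\le L$ on $[-B,B]$. We write $\kappa=B^2L/\lambda$.
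\end{assumption}

\begin{theorem}\label{thm:discrete}
Under Assumption~\ref{ass:discrete}, for every $a\in(0,1]$ and all integers $t\ge s\ge0$, the iterates \eqref{eq:iteration} satisfy
\[
 \KL(\mu^{(t)}\|\hat\mu^{(t)})\le(1-a)^{t-s}\,\KL(\mu^{(s)}\|\hat\mu^{(s)})+b,
 \qquad b=2\kappa\big(a(\kappa+2)-2\big)_+\le2\kappa^2a .
\]
In particular, $b=0$ whenever $a\le2/(\kappa+2)$.
\end{theorem}

\begin{proof}
Consider one step $\mu'=(1-a)\mu+a\hat\mu$, and let $x_i=\int h_i\rd(\hat\mu-\mu)\in[-2B,2B]$. The step changes $\bE_\mu[h_i]$ by $ax_i$, so the mean value theorem gives $c_i\in[0,L]$ with
\[
 u:=V_{\mu'}-V_\mu=\frac{a}{\lambda n}\sum_{i=1}^nc_ix_ih_i .
\]
Put $Q=\frac1{\lambda n}\sum_ic_ix_i^2\in[0,4\kappa]$. From $\mu'-\hat\mu=-(1-a)(\hat\mu-\mu)$ and from Cauchy--Schwarz, respectively,
\begin{equation}\label{eq:u}
 \int u\,\rd(\mu'-\hat\mu)=-a(1-a)Q,\qquad
 \|u\|_\infty^2\le\frac{a^2B^2}{\lambda^2n}\sum_{i=1}^nc_i^2x_i^2\le a^2\kappa Q .
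\end{equation}
We also have $\log\bE_{\hat\mu}[e^{-u}]\le-\bE_{\hat\mu}[u]+\frac12\|u\|_\infty^2$. This is the lemma of \citet{hoeffding1963}: apply Taylor's formula to $r\mapsto\log\bE_{\hat\mu}[e^{-ru}]$, whose second derivative is a variance of $u$ and so is at most $\|u\|_\infty^2$.

The proximal Gibbs distribution of $\mu'$ is $e^{-u}\hat\mu/\bE_{\hat\mu}[e^{-u}]$. Using convexity of $\KL(\cdot\|\hat\mu)$, Hoeffding's lemma and \eqref{eq:u}, we obtain
\begin{align*}
 K(\mu')&=\KL(\mu'\|\hat\mu)+\bE_{\mu'}[u]+\log\bE_{\hat\mu}[e^{-u}]\\
 &\le(1-a)K(\mu)+\int u\,\rd(\mu'-\hat\mu)+\tfrac12\|u\|_\infty^2\\
 &\le(1-a)K(\mu)+\tfrac12aQ\big(a(\kappa+2)-2\big).
\end{align*}
The last term is at most $ab$. Hence $K(\mu')-b\le(1-a)(K(\mu)-b)$, and the claim follows by iteration.
\end{proof}

With $a=2/(\kappa+2)$, the duality gap is therefore at most $\varepsilon$ as soon as $t\ge(1+\kappa/2)\log(\lambda K(\mu^{(0)})/\varepsilon)$. The cancellation behind this comes from $c_i^2\le Lc_i$, the scalar form of the classical co-coercivity of gradients.

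\subsection{Comparison with the Original Bound}\label{sec:comparison}
For $B=L=1$, $\gamma\eta\le1/8$ and $t\ge t_0=\lceil1/(\gamma\eta)\rceil$, the bound of \citet[Section 5.1, with the constant from Appendix A]{nitanda2023} reads
\begin{equation}\label{eq:original}
 K(\mu^{(t)})\le(1-\gamma\eta)^{t-t_0}K(\mu^{(t_0)})+\frac{7\eta}{\lambda}D_\lambda,\qquad D_\lambda=1+e^{4/\lambda}.
\end{equation}
Take $s=t_0$ and $\kappa=1/\lambda$ in Theorem~\ref{thm:discrete}. If $\lambda\ge1/14$, then $b=0$, and \eqref{eq:original} follows for every $\gamma$. If $\lambda<1/14$, then $b\le2\gamma\eta/\lambda^2$, and \eqref{eq:original} follows for every $\gamma\le\frac72\lambda D_\lambda$, a limit that exceeds $e^{56}/4>10^{23}$. Moreover, since $2/\lambda\le7D_\lambda$, we obtain \eqref{eq:original} for all $\lambda$ and all $\gamma$ once $\eta$ is replaced by $\gamma\eta$ in its last term.

Some such proviso is unavoidable. The iterates depend only on $\gamma\eta$, whereas the last term of \eqref{eq:original} tends to zero as $\gamma\to\infty$ with $\gamma\eta$ fixed; a factor $\gamma$ is dropped in the original one-step estimates. The following example, verified in Appendix~\ref{app:cycle}, shows that the bias can really occur.

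\begin{proposition}\label{prop:cycle}
Let $\lambda,\lambda'>0$, $\kappa=1/\lambda$ and $2/(\kappa+1)<a\le1$. Take $n=d=1$, $\ell_1(z)=z^2/2$ and $h_1(\theta)=\tanh(k\theta)$. For all large $k$, the iteration \eqref{eq:iteration} has an orbit of period two on which $K$ is a positive constant.
\end{proposition}

This example meets all the hypotheses of \citet{nitanda2023}. Indeed, $B=L=1$, $|\ell_1'|\le1$ on $[-1,1]$, and the first variation $\bE_\mu[h_1]h_1(\theta)$ is bounded and is $k$-Lipschitz in $\theta$ and in $\mu$ for the $2$-Wasserstein distance. Choose $\lambda<1/15$ and $\gamma\eta=1/8$. Letting $t\to\infty$ and then $\gamma\to\infty$ in \eqref{eq:original} would force $K=0$ on the orbit. So \eqref{eq:original} cannot hold for all $\gamma$ with any $D_\lambda$ independent of $\gamma$. The example also shows that the threshold $2/(\kappa+2)$ of Theorem~\ref{thm:discrete} cannot be raised beyond $2/(\kappa+1)$.

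\section*{Conclusion}
Both primal-dual convergence theorems for EFP follow from convexity of the KL divergence and monotonicity of the $\ell_i'$. Discretization adds a single variance term, which monotonicity absorbs when $\gamma\eta\le2/(\kappa+2)$. Like the original theorems, our results concern exact Gibbs updates. A natural next step is to carry sampling error through the same one-step inequality.

\begin{thebibliography}{99}
\bibitem[Chen et~al.(2023)]{chen2023}
F.~Chen, Z.~Ren, and S.~Wang (2023).
Entropic fictitious play for mean field optimization problem.
\emph{Journal of Machine Learning Research}, 24. arXiv:2202.05841.

\bibitem[Diakonikolas and Orecchia(2019)]{diakonikolas2019}
J.~Diakonikolas and L.~Orecchia (2019).
The approximate duality gap technique: A unified theory of first-order methods.
\emph{SIAM Journal on Optimization}, 29. arXiv:1712.02485.

\bibitem[Dianetti et~al.(2026)]{dianetti2026}
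J.~Dianetti, R.~Dumitrescu, G.~Ferrari, and R.~Xu (2026).
Learning mean-field games of optimal stopping via entropy regularization.
arXiv:2612.32501.

\bibitem[Ghadimi(2019)]{ghadimi2019}
S.~Ghadimi (2019).
Conditional gradient type methods for composite nonlinear and stochastic optimization.
\emph{Mathematical Programming}, 173.

\bibitem[Hadikhanloo and Silva(2019)]{hadikhanloo2019}
S.~Hadikhanloo and F.~J. Silva (2019).
Finite mean field games: fictitious play and convergence to a first order continuous mean field game.
\emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 132. arXiv:1805.05940.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58.

\bibitem[Hofbauer and Sandholm(2007)]{hofbauer2007}
J.~Hofbauer and W.~H. Sandholm (2007).
Evolution in games with randomly disturbed payoffs.
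\emph{Journal of Economic Theory}, 132.

\bibitem[Lascu et~al.(2023)]{lascu2023}
R.-A. Lascu, M.~B. Majka, and {\L}.~Szpruch (2023).
Entropic mean-field min-max problems via best response flow.
arXiv:2306.03033.

\bibitem[Nitanda et~al.(2023)]{nitanda2023}
A.~Nitanda, K.~Oko, D.~Wu, N.~Takenouchi, and T.~Suzuki (2023).
Primal and dual analysis of entropic fictitious play for finite-sum problems.
arXiv:2303.02957. Section numbers and constants refer to the March 2023 version.

\bibitem[Nitanda et~al.(2022)]{nitanda2022}
A.~Nitanda, D.~Wu, and T.~Suzuki (2022).
Convex analysis of the mean field Langevin dynamics.
In \emph{AISTATS}.

\bibitem[Pe\~na(2023)]{pena2023}
J.~F. Pe\~na (2023).
Affine invariant convergence rates of the conditional gradient method.
arXiv:2112.06727.

\bibitem[Perrin et~al.(2020)]{perrin2020}
S.~Perrin, J.~Perolat, M.~Lauri\`ere, M.~Geist, R.~Elie, and O.~Pietquin (2020).
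Fictitious play for mean field games: Continuous time analysis and applications.
In \emph{NeurIPS}. arXiv:2007.03458.

\bibitem[Zhao and Zhu(2022)]{zhao2022}
R.~Zhao and Q.~Zhu (2022).
A generalized Frank--Wolfe method with ``dual averaging'' for strongly convex composite optimization.
arXiv:2106.15786.
\end{thebibliography}

\appendix
\section{An Orbit of Period Two}\label{app:cycle}
\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Write $h=h_1$. Let $\rho_z\propto e^{-zh/\lambda}\nu$, so that $\hat\mu=\rho_z$ whenever $\bE_\mu[h]=z$. The function $m(z)=-\bE_{\rho_z}[h]$ is smooth and odd, satisfies $|m|<1$, and has $m'(0)=\kappa\,\bE_\nu[h^2]$, which tends to $\kappa$ as $k\to\infty$. By hypothesis $a\kappa>2-a$. So for large $k$, the function $am(z)-(2-a)z$ is positive for small $z>0$ and negative at $z=1$. Fix a zero $z\in(0,1)$ and set
\[
 \mu_\pm=\frac{(1-a)\rho_{\pm z}+\rho_{\mp z}}{2-a}\in\cP_2 .
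\]
Then $\bE_{\mu_\pm}[h]=\pm am(z)/(2-a)=\pm z$, so $\hat\mu_\pm=\rho_{\pm z}$. Since $(1-a)^2+a(2-a)=1$,
\[
 (1-a)\mu_\pm+a\hat\mu_\pm=\frac{\rho_{\pm z}+(1-a)\rho_{\mp z}}{2-a}=\mu_\mp .
\]
As $\mu_+\ne\mu_-$, this forces $\mu_\pm\ne\hat\mu_\pm$, that is, $K(\mu_\pm)>0$. The reflection $\theta\mapsto-\theta$ shows that $K(\mu_+)=K(\mu_-)$.
\end{proof}

\end{document}
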